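# DENSITY ESTIMATION UNDER MARGINAL CONSTRAINTS: THE PRICE OF PRESERVING ALL $L^q$ ERRORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** An estimate of a density on $[0,1]^d$ is to be corrected into a probability density with known one-dimensional marginals. We determine by how much this must increase the error, in the worst case, if one correction has to serve all the $L^q$ losses. For densities bounded by a known large constant $B$, the optimal factor is of order $\log B/\log\log B$ when $d=2$, and is $\exp(\Theta(\sqrt{\log B}))$ for each $d\ge3$. Without any bound, for each small $\eta>0$, one correction controls every $L^q$ error by the initial $L^{(1+\eta)q}$ error. In comparison, the worst factor by which the $L^2$-projection multiplies the $L^1$ error is of order $\log B$ when $d=2$, and at least a power of $B$ when $d\ge3$.

**Résumé.** On corrige un estimateur de densité sur $[0,1]^d$ pour lui imposer des marginales unidimensionnelles connues, en contrôlant toutes les erreurs $L^q$ à la fois. Pour des densités majorées par une grande constante connue $B$, le facteur optimal dans le pire cas est d'ordre $\log B/\log\log B$ si $d=2$, et vaut $\exp(\Theta(\sqrt{\log B}))$ si $d\ge3$.

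**Mathematics Subject Classification.** 62G07, 62H17, 90C08.

*Keywords and phrases:* Density estimation, Known marginals, Projection, Simultaneous approximation.

## 1. Introduction

A density estimate rarely satisfies the constraints that the true density is known to satisfy, and one would like to correct it without losing accuracy. When the estimate only has to become a probability density, this is well understood. Truncation followed by normalization never increases the $L^1$ error [6], and the $L^2$-projection never increases the $L^2$ error [7, 8]. In [13], Musso and Oudjane extend the projection to linear constraints. For positivity and support constraints they compare the two corrections, and conclude that the projection serves both losses. This raises a general question: under richer constraints, can one correction preserve the accuracy of an estimate for every $L^q$ loss?

We answer this question for known marginals. The problem of imposing them goes back to [5], where frequency tables are adjusted by least squares. The corresponding projection is now studied as quadratically regularized optimal transport [9, 12]. The guarantees that we know of concern one loss at a time. The $L^2$-projection does not increase the $L^2$ error, and the information projection of [3] does not increase the Kullback–Leibler error. The rounding procedure of [1] is stable in $L^1$. For a fixed $q$, a nearest point in $L^q$ at most doubles the $L^q$ error, but this point depends on $q$. Corrections based on a transport distance are proposed in [10]. Approximation in all norms at once has been studied for scheduling problems in [2].

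We work on the unit cube. For densities bounded by a known large $B$, we show that the best simultaneous factor is of order $\log B/\log\log B$ for two marginals, and is $\exp(\Theta(\sqrt{\log B}))$ for any fixed larger number. The lower bounds apply to every correction and use only the $L^1$ and $L^2$ losses. We also solve the problem for unbounded densities, where a small loss in the exponent is necessary and sufficient. Like the inequalities of [13], our upper bounds are deterministic: they hold for every estimator and every sample. The lower bounds describe the worst initial estimate, and not the risk of a particular kernel estimator.

Section 2 studies the $L^1$ error of the $L^2$-projection. Section 3 states the main theorem and constructs the new correction. Section 4 proves that it is optimal and draws the consequence for contingency tables. A lemma on finite tables is given in the Appendix.

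## 2. Projection of an estimate on the set of densities with given marginals

### 2.1. Notation and a brief review

Let $d\ge2$ and equip $[0,1]^d$ with Lebesgue measure. The letters $c,C$ denote positive constants depending only on $d$. For a box $Q$, we write $[Q]=\mathbf 1_Q/|Q|$. The $i$-th marginal of an integrable function $u$ is $M_iu$, and
$$Mu=(M_1u,\dots,M_du),\qquad |Mu|=\sum_i\|M_iu\|_1\le d\|u\|_1 .$$
Given densities $m=(m_1,\dots,m_d)$ on $[0,1]$, the constraint set is
$$S=\{g\in L^1:\ g\ge0,\ Mg=m\}.$$
A function $\theta(x)=\sum_i\theta_i(x_i)$ is called *additive*. For such a function, $\int\theta u$ depends only on $Mu$.

Throughout, $f$ is the initial estimate and $p\in S$ is the true density. The projection $g^*$ of $f\in L^2$ on $S\cap L^2$ satisfies
$$\|g^*-p\|_2\le\|f-p\|_2\qquad\text{for all }p\in S\cap L^2. \tag{1}$$
If only positivity and unit mass are imposed, and $\int f=1$, the projection is $(f-\alpha)^+$ with $\alpha\ge0$ [13]. Then $(g^*-p)^+\le(f-p)^+$, and Scheffé's identity gives (1) in $L^1$ as well. We first examine what remains of this under marginal constraints.

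### 2.2. The case of two marginals

**Proposition 2.1.** *Let $d=2$, $f\in L^2$, and $p\in S$ with $p\le B$. Then*
$$\|g^*-p\|_1\le 11\log(16B)\,\|f-p\|_1 .$$

*Proof.* We first reduce to step functions. Let $f_n,p_n$ be the averages of $f,p$ over the $n$-th dyadic grid. Let $g_n$ be the projection of $f_n$ on the step densities with the marginals of $p_n$. The average of $g^*$ is such a density, so $\|g_n-f_n\|_2\le\|g^*-f\|_2$. Every weak limit point of $(g_n)$ therefore equals $g^*$. By weak lower semicontinuity of the $L^1$ norm, it suffices to treat a finite grid.

On a finite grid, Lagrange multipliers give $g^*=(f+\psi)^+$ with $\psi(x,y)=a(x)-b(y)$. Put
$$\varepsilon=\|f-p\|_1,\qquad \kappa=\frac1{8B},\qquad v=(p+\psi)^+-p .$$
Then $v^+=\psi^+$, $v^-=\min(p,\psi^-)$ and $\|g^*-p-v\|_1\le\varepsilon$. Hence, for every bounded additive $\theta$,
$$\Big|\int\theta v\Big|\le\|\theta\|_\infty\,\varepsilon. \tag{2}$$

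Call a row or a column *wide* if $\psi>0$ on a part of it of length at least $\kappa$. Rearrange the columns so that $b$ is non-decreasing, and set
$$F(t)=\log\max\big(|\{b<t\}|,\kappa/2\big),\qquad \theta(x,y)=F(a(x))-F(b(y)).$$
We have $\theta v\ge0$ and $|\theta|\le\log(16B)$. On a wide row, $\psi$ is positive and non-increasing on an interval $(0,s)$ with $s\ge\kappa$, and non-positive beyond. On this interval, $\theta$ is at least $\log(s/\max(y,\kappa/2))$, a non-increasing function with mean $1-\kappa/(2s)\ge1/2$. Chebyshev's inequality for monotone functions gives $\int\theta\psi^+dy\ge\frac12\int\psi^+dy$. Using (2), and the same argument for the columns, we get
$$\|v^+\|_1\le4\log(16B)\,\varepsilon+\int_Z\psi , \tag{3}$$
where $Z$ is the part of $\{\psi>0\}$ outside all wide rows and columns. Notice that $|Z|\le\kappa$.

Suppose that $Z$ is not empty, and let $\gamma=\psi(x_0,y_0)$ be the maximum of $\psi$ on $Z$. On the set
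$$E=\{(x,y):\ \psi(x,y_0)\le0,\ \psi(x_0,y)\le0\}$$
we have $\psi\le-\gamma$. The marginals are bounded by $B$, so both $p$ and $g^*$ give $E$ a mass at least $1-2\kappa B=3/4$.

If $\gamma>B$, then $p+v=0$ on $E$. Thus $\varepsilon\ge3/4$, and the result follows from $\|g^*-p\|_1\le2$. If $\gamma\le B$, then $\|v^-\|_1\ge3\gamma/(4B)\ge6\int_Z\psi$. Also $\|v^-\|_1\le\|v^+\|_1+\varepsilon$, by (2) with $\theta=1$. So (3) gives
$$\tfrac56\|v^+\|_1\le\big(4\log(16B)+\tfrac16\big)\varepsilon ,$$
which also holds when $Z$ is empty. We conclude with $\|g^*-p\|_1=2\|(g^*-p)^+\|_1\le2\|v^+\|_1+2\varepsilon$. □

Section 4.1 shows that no correction satisfying (1) improves the order $\log B$.

### 2.3. The case of three or more marginals

**Proposition 2.2.** *Let $d\ge3$. For all large $B$, there are marginals $m$ and probability densities $f,p\le B$, with $p\in S$, such that*
$$\|f-p\|_1\le B^{-c}\qquad\text{and}\qquad\|g^*-p\|_1\ge1 .$$

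*Proof.* All functions below depend only on the first three variables. Let $k\ge1$. Cut the first axis into intervals $I_0,\dots,I_k$, and the next two into intervals $J_0,\dots,J_k$ with $|J_j|$ proportional to $30^j$. With $\tau=10^4$, put
$$\psi=\alpha\,(3\tau^i-\tau^j-\tau^l)\quad\text{on }I_i\times J_j\times J_l .$$
If $j,l\le i$, then $\alpha\tau^i\le\psi\le3\alpha\tau^i$. Otherwise $\psi\le-\alpha(\tau-3)\tau^i$. Choose $\alpha>0$ and the lengths $|I_i|$ so that $\psi^+$ is a density whose masses $\pi_i$ on the slabs $\{x_1\in I_i\}$ are proportional to $(3/4)^i$. All the boxes then have volume at least $C^{-k}$. Let $m=M\psi^+$.

Let $\nu_j$ be the mass of $\psi^+$ on $\{x_2\in J_j\}$. Within the $i$-th slab, the indices $j<i$ carry a proportion at most $3/30$ of the mass, so $\nu_j\ge0.9\,\pi_j$. With $\pi_{-1}=0$, the numbers $r_j=2\nu_j-\pi_{j-1}$ satisfy
$$r_j\ge(3/4)^3\pi_j,\qquad \sum_jr_j=1+\pi_k .$$
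There are therefore $\pi_{il}\ge0$, for $0\le i<k$, such that
$$\sum_l\pi_{il}=\pi_i,\qquad \sum_i\pi_{il}\le r_l,\qquad \pi_{il}=0\ \text{ if } l<i-3 .$$
Indeed, take $\pi_{i,i-3}=\pi_i$ for $i\ge3$, and distribute the other masses in the remaining room. Set
$$f_0=\tfrac12\sum_{i,l}\pi_{il}\big([I_i\times J_{i+1}\times J_l]+[I_i\times J_l\times J_{i+1}]\big).$$
This function has mass $1-\pi_k$, and its marginals are at most those of $\psi^+$. Hence
$$f=\frac{f_0}{1-\pi_k},\qquad p=f_0+\pi_k^{-2}\bigotimes_{i=1}^3(m_i-M_if_0)$$
are densities bounded by $C^k$, with $p\in S$ and $\|f-p\|_1\le2\pi_k\le2(3/4)^k$.

On a box of the $i$-th slab charged by $f$, the mass of $f$ is at most $2\pi_i\le8\alpha\tau^i|I_i||J_i|^2$. The mass of $\psi^-$ there is at least $\alpha(\tau-3)\tau^i|I_i||J_i|^2/900$, which is larger. Thus $0\le f\le\psi^-$. Since $\psi$ is additive, for every $g\in S\cap L^2$,
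$$\langle f-\psi^+,g-\psi^+\rangle=\langle f-\psi^-,g-\psi^+\rangle=\langle f-\psi^-,g\rangle\le0 .$$
So $g^*=\psi^+$. Its support is disjoint from that of $f$, whence $\|g^*-p\|_1\ge2-2\pi_k\ge1$. It remains to take the largest $k$ with $C^k\le B$. □

## 3. Correction of an estimate for all the $L^q$ losses

### 3.1. Formulation of the problem and main result

Let $\Gamma_d(B)$ be the infimum of the constants $\Gamma$ with the following property: for all marginals $m$ and all $f\in L^1$, there is $g\in S$ such that
$$\|g-p\|_q\le\Gamma\,\|f-p\|_q\quad\text{for all }q\in[1,\infty]\text{ and all }p\in S\text{ with }p\le B. \tag{4}$$
Define $\Gamma'_d(\eta)$ in the same way, with the requirement
$$\|g-p\|_q\le\Gamma\,\|f-p\|_{(1+\eta)q}\quad\text{for all }q\in[1,\infty]\text{ and all }p\in S. \tag{5}$$
The correction $g$ may depend on $f$, $m$, and $B$ or $\eta$. It does not depend on $p$ or $q$.

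**Theorem 3.1.** *Let $B$ be large enough and $\eta>0$ small enough, depending only on $d$. For two marginals,*
$$c\,\frac{\log B}{\log\log B}\le\Gamma_2(B)\le C\,\frac{\log B}{\log\log B},\qquad
\frac{c}{\eta\log(1/\eta)}\le\Gamma'_2(\eta)\le\frac{C}{\eta\log(1/\eta)} .$$
*For $d\ge3$,*
$$e^{c\sqrt{\log B}}\le\Gamma_d(B)\le e^{C\sqrt{\log B}},\qquad e^{c/\eta}\le\Gamma'_d(\eta)\le e^{C/\eta}.$$
*The lower bounds remain true if $f$ is required to be a probability density and only $q=1,2$ are considered.*

Notice that for $d\ge3$ the $L^2$-projection is far from these bounds. By Proposition 2.2, it needs a power of $B$ in (4). For small $\eta$ it fails (5) with any constant, because in that example $\|f-p\|_{1+\eta}^{1+\eta}\le B^{\eta-c}$.

### 3.2. Changing the marginals with little mass

A bounded modification $u$ of a density may move a large mass while changing the marginals very little. The next proposition obtains the same change with a small mass, at the cost of a larger height. Put
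$$H(L)=L\quad\text{if }d=2,\qquad H(L)=L\,d^{dL/2}\quad\text{if }d\ge3 .$$

**Proposition 3.2.** *There is $C_0=C_0(d)$ with the following property. Let $\rho\ge2$, $\lambda,\delta>0$, and let $L\ge1$ be an integer. Let $g,u$ be integrable, with $g\ge0$, $g+u\ge0$, $|u|\le\lambda$ and $|Mu|\le\lambda\delta$. Assume one of the following conditions:*

*(a) $\rho^{-L}\le\delta$;*

*(b) for some $\beta\ge C_0H(L)$, we have $L\ge3\log_\rho\beta+5$ and $\|g\|_\infty+2\rho^d\lambda\le\beta\int(g+u)$.*

*Then there is $v$ with $Mv=Mu$ and*
$$g+v\ge0,\qquad |v|\le2\rho^d\lambda,\qquad \|v\|_1\le C_0H(L)\,\lambda\delta . \tag{6}$$

The proof groups the values of a dual variable by rank. This is an analogue of the geometric grouping used for bin packing in [11].

*Proof.* By homogeneity, take $\lambda=1$. The functions satisfying (6) form a weakly compact convex subset of $L^2$. By the Hahn–Banach theorem, it suffices to find, for each additive $\theta$, a function $v$ satisfying (6) and
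$$\int\theta v\ge\int\theta u . \tag{7}$$
By density, we may assume that the $\theta_i$ are step functions on a uniform grid. The assumptions are unchanged by permutations of the grid intervals on each axis, so we may also assume that each $\theta_i$ is non-increasing.

*Step 1: making the marginals non-negative.* Let $n\ge1$ be the smallest integer with $\rho^{-n}\le\delta$. Let $u_1$ be equal to $u$ on $(\rho^{-n},1]^d$ and to zero elsewhere. Then $\|u-u_1\|_1\le d\delta$ and $|Mu_1|\le(1+d^2)\delta$. With $0/0=0$, define
$$z(x)=u_1^-(x)\,\max_i\frac{(M_iu_1)^-(x_i)}{M_i(u_1^-)(x_i)} .$$
We have $0\le z\le u_1^-$, $M_iz\ge(M_iu_1)^-$ and $\int z\le|Mu_1|$. So $\tilde u=u_1+z$ has non-negative marginals and $\int\tilde u\le C\delta$. The remainder $u_0=u-\tilde u$ satisfies $\|u_0\|_1\le C\delta$. Both $u_0$ and $\tilde u$ lie pointwise between $0$ and $u$.

*Step 2: the case $n\le L$.* This covers condition (a). Cut each side of $(\rho^{-n},1]^d$ at the points $\rho^{-l}$. For each resulting box $Q$, put $U_Q=\int_Q\tilde u$. By Lemma 1 in Appendix A, there is a table $(W_Q)$ with the same marginal sums, with $W_Q$ between $0$ and $U_Q$, and with
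$$w:=\sum_Q|W_Q|\le CH(L)\delta .$$
Writing $Q/\rho=\{x/\rho:x\in Q\}$, define
$$v_1=u_0+\sum_{W_Q>0}W_Q\,[Q/\rho]+\sum_{W_Q<0}W_Q\,\frac{\tilde u^-\mathbf 1_Q}{\int_Q\tilde u^-}.$$
The boxes $Q/\rho$ are disjoint, and $-\int_Q\tilde u^-\le W_Q\le|Q|$. Hence
$$-u^-\le v_1\le1+\rho^d,\qquad \int v_1=\int u,\qquad \max(w,\|v_1\|_1)\le C_1H(L)\delta \tag{8}$$
for some $C_1=C_1(d)\ge1$. We set $C_0=(2d+1)C_1$. Since $u^-\le g$, the function $v_1$ satisfies (6).

Let $\theta_Q$ be the value of $\theta$ at the lower corner of $Q$. Since the marginals of $\tilde u$ are non-negative,
$$\int\theta\tilde u\le\sum_Q\theta_QU_Q=\sum_Q\theta_QW_Q .$$
Moreover $\theta\le\theta_Q$ on $Q$, and $\theta\ge\theta_Q$ on $Q/\rho$. Thus $v_1$ satisfies (7).

*Step 3: the case $n>L$.* Condition (b) now holds. Put
$$n_1=\lceil\log_\rho(2\beta)\rceil,\qquad n_2=\lfloor-\log_\rho(\beta^2\delta)\rfloor,\qquad t_1=\rho^{-n_1},\qquad t_2=\rho^{-n_2}.$$
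Then $n_1\le\log_\rho\beta+2$ and $0\le n-n_2\le2\log_\rho\beta+2$, so that
$$\beta^2\delta\le t_2<t_1\le1/(2\beta).$$
Repeat Step 2, but leave the interval $(t_2,t_1]$ uncut. Each axis has $n_1+1+n-n_2\le L$ intervals, so (8) still holds. The only change is that on $Q/\rho$ we now have $\theta\ge\theta_Q-\sum_i\gamma_i$, where $\gamma_i=\theta_i(t_2)-\theta_i(t_1)\ge0$. Therefore
$$\int\theta v_1\ge\int\theta u-w\sum_i\gamma_i . \tag{9}$$

We recover this loss by moving a small part of $g_1=g+v_1$. Let $G=\int g_1$. By (b), $g_1\le\beta G$ and $G\ge1/\beta$. Thus $g_1$ has mass at least $G/2$ on $\{x_i>t_1\}$. Choose $\kappa_i$ so that $z_i=\kappa_ig_1\mathbf 1_{\{x_i>t_1\}}$ has mass $w$, and put
$$z_i'=t_2^{-1}\mathbf 1_{\{x_i\le t_2\}}\int_0^1z_i\,dx_i .$$
Since $\kappa_i\le2w/G$, each of $\kappa_i$, $z_i$, $z_i'$ is at most
$$2w\beta/t_2\le2C_1H(L)/\beta\le1/d .$$
So $v=v_1+\sum_i(z_i'-z_i)$ satisfies (6). Finally, $z_i'$ and $z_i$ have the same marginals except the $i$-th, which gives $\int\theta(z_i'-z_i)\ge w\gamma_i$. With (9), this proves (7). □

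### 3.3. Construction of the correction

We now prove the upper bounds of Theorem 3.1. We call (4) the *bounded case* and (5) the *general case*.

Replace $f$ by $\min(f^+,B)$ in the bounded case, and by $f^+$ in the general case. This can only decrease $|f-p|$. We may assume that $f\notin S$. We may also assume that some $p\in S$ satisfies $p\le B$, respectively $f-p\in L^{1+\eta}$, since otherwise there is nothing to prove.

Write $D(h)=|Mh-m|$ and
$$\omega(t)=\min\{D(h):\ h\ge0,\ |h-f|\le t\}.$$
The minimum is attained, by weak compactness. Truncating $p-f$ at $\pm t$ shows that
$$\omega(t)\le d\int(|f-p|-t)^+\qquad\text{for all }p\in S. \tag{10}$$
Let $\rho\ge2$ be a parameter, and put $R=5\rho^d$ and $\lambda_j=R^jD(f)/d$. Let $h_j$ attain $\omega(\lambda_j)$. We write $D_j=D(g_j)$ for the following sequence.

**Algorithm 3.3.** *Set $g_0=h_0$. For $j\ge1$:*

1. *If $D_{j-1}\le2\omega(\lambda_j)$, set $g_j=g_{j-1}$.*
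2. *Otherwise call $j$ active. Apply Proposition 3.2 with $g=g_{j-1}$, $u=h_j-g_{j-1}$, $\lambda=2\lambda_j$ and $\delta=D_{j-1}/\lambda_j$. If $v_j$ is the resulting function, set $g_j=g_{j-1}+v_j$.*

By induction,
$$g_j\ge0,\qquad |g_j-f|\le\lambda_{j+1},\qquad D_j\le2\omega(\lambda_j). \tag{11}$$
At an active step we also have $D_j=\omega(\lambda_j)\le D_{j-1}/2$ and $\delta\le d/R\le1$.

*Choice of the parameters.* We choose $\rho$ and $L$ so that every active step satisfies
$$\|v_j\|_1\le K\,\lambda_{j-1}^{\epsilon}D_{j-1}^{1-\epsilon}, \tag{12}$$
with the values below. Here $C_2=C_2(d)\ge1$ is such that $H(L)\le e^{C_2L}$.

| Case | $\rho$ | $\epsilon$ | $K$ |
|---|---|---|---|
| bounded, $d=2$ | $(\log B)^{1/8}$ | $0$ | $C\log B/\log\log B$ |
| bounded, $d\ge3$ | $e^{\sqrt{\log B}}$ | $0$ | $e^{C\sqrt{\log B}}$ |
| general, $d=2$ | $\eta^{-1/8}$ | $\eta/4$ | $C/(\eta\log(1/\eta))$ |
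| general, $d\ge3$ | $e^{4C_2/\eta}$ | $\eta/4$ | $C$ |

In the bounded case, take $\beta=R^3B$ and $L=\lceil3\log_\rho\beta\rceil+5\le3\log_\rho B+C$. Then $\beta\ge C_0H(L)$ for large $B$. If $j$ is active, then $\omega(\lambda_{j-1})>0$, so $\lambda_{j-1}<B$ by (10). There are two possibilities.

- If $D_{j-1}\ge1$, then $\delta\ge1/(RB)$, and (a) holds.
- If $D_{j-1}<1$, then $\int h_j\ge1/2$ and $\|g_{j-1}\|_\infty+2\rho^d\lambda\le B+\lambda_{j+1}\le\beta/2$, so (b) holds.

This gives (12) with $K=2C_0H(L)$.

In the general case, use (a) with $L=1+\lfloor\log_\rho(1/\delta)\rfloor$. For $d=2$ we have $H(L)\le(1+1/(\epsilon\log\rho))\delta^{-\epsilon}$. For $d\ge3$ we have $H(L)\le e^{C_2}\delta^{-\epsilon}$. In both cases $R^\epsilon\le C$, and (12) follows.

*Error estimation.* Fix $q<\infty$ and an eligible $p$, and put $e=f-p$. Let $r=q$ in the bounded case and $r=(1+\eta)q$ in the general case, and suppose that $\|e\|_r<\infty$. Inequalities (10)–(12) are homogeneous, so we may normalize $\|e\|_r=1$. Then $\lambda_0\le1$ and $D_0\le d$.

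The halving of $D_j$ at active steps and a summation by parts give
$$\sum_{j\text{ active}}\lambda_{j-1}^{r-1}D_{j-1}
\le2\sum_{j\ge1}\lambda_{j-1}^{r-1}(D_{j-1}-D_j)
\le2\lambda_0^{r-1}D_0+2\sum_{j\ge1}(\lambda_j^{r-1}-\lambda_{j-1}^{r-1})D_j .$$
By (10) and (11), $D_j\le2d\int|e|\mathbf 1_{\{|e|>\lambda_j\}}$. The right-hand side is therefore at most $4d\int|e|^r=4d$. We deduce that
$$\sum_{j\text{ active}}\lambda_{j-1}^{q-1+\epsilon}D_{j-1}^{1-\epsilon}\le C . \tag{13}$$
Indeed, the terms with $\lambda_{j-1}<1$ are bounded by $D_{j-1}^{1-\epsilon}$, which decreases geometrically along active steps. For the other terms, $q+\epsilon\le r(1-\epsilon)$ implies, for $\lambda\ge1$,
$$\lambda^{q-1+\epsilon}D^{1-\epsilon}\le(\lambda^{r-1}D)^{1-\epsilon}\lambda^{-\epsilon}\le\lambda^{r-1}D+\lambda^{-1}.$$

With $q=1$, (12) and (13) show that $g_j$ converges in $L^1$. The limit $g$ belongs to $S$, because $D_j\to0$. By (11), at an active step,
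$$|g_j-f|^q-|g_{j-1}-f|^q\le q\lambda_{j+1}^{q-1}|v_j| .$$
Summing, and using Fatou's lemma, we get $\|g-f\|_q^q\le1+CqR^{2(q-1)}K$. Consequently
$$\|g-p\|_q\le C\max(R^2,K)\,\|f-p\|_r .$$
The constant does not depend on $q$, so the case $q=\infty$ follows by a limit. The four rows of the table give the four upper bounds. □

## 4. Optimality of the correction

In each example we build an estimate $f$ and two candidates $p_1,p_2$ with the same marginals. The first is close to $f$ in $L^1$, and the second in $L^2$. We then show that no correction is close to both. The three functions have equal masses, and we omit their common normalization, which does not affect ratios of errors.

### 4.1. The case of two marginals

**Proposition 4.1.** *Let $d=2$, and let $k,\rho\ge2$ be integers. There are marginals $m$, a density $f$ and $p_1,p_2\in S$, all constant on a partition into boxes of area at least $\rho^{-2k}/4$, such that every $g\in S$ satisfies*
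$$\|g-p_1\|_1\ge\frac k4\,\|f-p_1\|_1\qquad\text{or}\qquad\|g-p_2\|_2\ge\frac{\sqrt\rho}{12}\,\|f-p_2\|_2 .$$

*Proof.* Cut the axes into intervals $I_i$ and $J_j$, $0\le i,j\le k$, with lengths proportional to $\rho^i$ and $\rho^{-j}$. The box $Q_{ij}=I_i\times J_j$ has area $V\rho^{i-j}$ for some $V$. Put
$$p_1=[Q_{0k}]+\sum_{i<k}[Q_{i+1,i}],\qquad p_2=\sum_{i\le k}[Q_{ii}],\qquad f=[Q_{k0}]+\sum_{i<k}[Q_{i+1,i}] .$$
Then $Mp_1=Mp_2$, $\|f-p_1\|_1=2$ and $\|f-p_2\|_2^2\le3k/V$.

Let $g_{ij}$ be the mass of $g$ on $Q_{ij}$. The constraints give $\sum(j-i)g_{ij}=0$. If $\|g-p_1\|_1\le k/2$, then $\sum_ig_{i+1,i}\ge k/2$. Since $p_2$ vanishes on the boxes with $j>i$, Schwarz's inequality yields
$$\frac k2\le\sum_{j>i}(j-i)g_{ij}\le\|g-p_2\|_2\Big(kV\sum_{l\ge1}l^2\rho^{-l}\Big)^{1/2}\le\|g-p_2\|_2\Big(\frac{12kV}{\rho}\Big)^{1/2}.$$
This implies the second inequality. □

Taking $\rho=145$ shows that every correction satisfying (1) loses a factor $c\log B$ in $L^1$, for large $B$. Proposition 2.1 is thus optimal up to a constant.

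### 4.2. The case of three or more marginals

**Proposition 4.2.** *Let $d\ge3$ and $k\ge4$. There are marginals $m$, a density $f$ and $p_1,p_2\in S$, all constant on a partition into boxes of volume at least $e^{-Ck^2}$, such that every $g\in S$ satisfies*
$$\|g-p_1\|_1\ge c\,2^k\|f-p_1\|_1\qquad\text{or}\qquad\|g-p_2\|_2\ge c\,2^k\|f-p_2\|_2 .$$

We encode a doubling recurrence in a three-way table. Encodings of linear systems in such tables are known when chosen entries can be forced to vanish [4]. Here a correction may put mass on any box, so the unwanted boxes must be excluded through their volumes and through additive test functions. One of these functions is quadratic, as in Strassen's degeneration argument [15].

*Proof.* It suffices to treat $d=3$. For larger $d$, take the same functions and integrate $g$ over the extra variables, which does not increase its distance to $p_1$ or $p_2$.

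*Step 1: a recurrence made of four-term relations.* For $0\le j\le k$, let $a_j=18j$, and let $b_j=1$ for even $j$ and $b_j=3$ for odd $j$. Consider the signed measures on $\mathbb Z$
$$\sigma_j=\delta_{a_j+b_j}+\delta_{a_j-b_j}-2\delta_{a_j}.$$
For $j<k$, consider the closed walk that starts at $a_j+5$ and has steps
$$b_j,\ b_{j+1},\ b_{j+1},\ -b_j,\ -b_{j+1},\ -b_{j+1}.$$
Its six positions are distinct and lie in $[a_j+5,a_j+12]$. Let $X$ consist of all these positions and of the supports of the $\sigma_j$.

To a step from $w$ to $w\pm b_l$, where $l\in\{j,j+1\}$, associate the measure
$$\delta_{a_l\pm b_l}+\delta_w-\delta_{a_l}-\delta_{w\pm b_l}.$$
Call these six measures $T_{6j},\dots,T_{6j+5}$. Their sum is $\sigma_j+2\sigma_{j+1}$. With $T_{6k}=\sigma_k$, we obtain by telescoping
$$\sum_{i=0}^{6k}(-2)^{\lfloor i/6\rfloor}T_i=\sigma_0 . \tag{14}$$
Each $T_i$ can be written as
$$T_i=\sum_{\alpha,\beta\in\{0,1\}}(-1)^{\alpha+\beta}\delta_{y_i^{\alpha\beta}},\qquad |y_i^{\alpha\beta}-3i|\le21 .$$

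*Step 2: three functions on $X$.* Suppose that $\theta$ is given on the supports of the $\sigma_j$ and at the starting points of the walks, with $\langle\theta,\sigma_j+2\sigma_{j+1}\rangle=0$ for $j<k$. Then $\theta$ extends uniquely along the walks so that $\langle\theta,T_i\rangle=0$ for $i<6k$. We use three such functions.

- The first is $s(x)=x$.
- The second is $\varphi(x)=2a_jx-a_j^2$ on the support of $\sigma_j$, with $\varphi(w)=w^2$ at the starting points. Along each step, the increments of $\varphi(x)$ and $x^2$ differ by $O(1)$. Hence $\varphi(x)=x^2+O(1)$ on $X$.
- The third is $\chi(a_j+b_j)=(-1/2)^j$, with $\chi=0$ at the other prescribed points. It is bounded by an absolute constant.

Both $s$ and $\varphi$ annihilate $\sigma_0$ and $T_{6k}$, whereas $\langle\chi,\sigma_0\rangle=1$ and $|\langle\chi,T_{6k}\rangle|=2^{-k}$.

*Step 3: passage to three dimensions.* Cut the first axis into intervals indexed by $X$. Cut each of the other two into intervals indexed by the pairs $(i,\alpha)$, with $0\le i\le6k$ and $\alpha\in\{0,1\}$. The lengths are chosen in Step 4. There are at most $Ck^3$ boxes. We call *principal* the boxes
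$$Q_i^{\alpha\beta}=\big(y_i^{\alpha\beta},(i,\alpha),(i,\beta)\big).$$
Given $\theta$ on $X$ and numbers $t_i$, form the additive function with first component $\theta$ and other components
$$\theta_2(i,\alpha)=-t_i+\theta(y_i^{00})-\theta(y_i^{\alpha0}),\qquad \theta_3(i,\beta)=t_i-\theta(y_i^{0\beta}).$$
It equals $\langle\theta,T_i\rangle$ on $Q_i^{11}$, and zero on $Q_i^{00}$, $Q_i^{01}$ and $Q_i^{10}$.

Extend $s$, $\varphi$, $\chi$ in this way, with $t_i=3\Lambda i$, $t_i=9\Lambda i^2$ and $t_i=0$ respectively. Here $\Lambda$ is a large absolute integer, and we keep the same names for the extensions. Then $s$ is integer valued, and
$$|s|\le Ck,\qquad|\varphi|\le Ck^2,\qquad|\chi|\le C .$$
On the principal boxes, $s=\varphi=0$ and $|\chi|\le2^{-k}$. We claim that
$$\varphi\ge1\quad\text{on every non-principal box where }s=0 . \tag{15}$$

Let $(x,(i,\alpha),(i',\beta))$ be such a box. If $i=i'$, then $s=0$ forces $x=y_i^{\alpha\beta}$, so we must have $i\ne i'$. Put
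$$\xi=3i,\quad \xi'=3i',\quad \zeta=\xi-\xi',\quad \mu=y_i^{00}-y_i^{\alpha0},\quad \nu=\xi'-y_{i'}^{0\beta}.$$
The numbers $\mu,\nu$ are bounded, and $s=0$ means that $x=\xi'+\Lambda\zeta-\mu-\nu$. By Step 2, the value of $\varphi$ on this box is
$$x^2-\Lambda\xi^2+2\xi\mu+(\Lambda-1)\xi'^2+2\xi'\nu+O(1)
=(\Lambda\zeta-\mu-\nu)^2-\Lambda\zeta^2+2\zeta\mu+O(1).$$
The remainder is bounded independently of $\Lambda$ and $k$. Since $|\zeta|\ge3$, (15) holds for $\Lambda$ large enough.

*Step 4: the densities.* Let $\rho=2^{6k}$. On the $l$-th axis, give each interval a length proportional to $\rho^{-s_l}$, where $s_l$ is the $l$-th component of $s$. Every box then has volume $V\rho^{-s}\ge e^{-Ck^2}$, for a common constant $V$. Define
$$f=2^k\sum_{i,\alpha,\beta}[Q_i^{\alpha\beta}],\qquad
p_2=f+\sum_{i,\alpha,\beta}(-2)^{\lfloor i/6\rfloor}(-1)^{\alpha+\beta}[Q_i^{\alpha\beta}] .$$
Choose a principal box $Q$ with first index $a_0$. Let $Q^\pm$ be obtained by replacing this index by $a_0\pm b_0$, and put
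$$p_1=f+[Q^+]+[Q^-]-2[Q].$$
Both $p_1$ and $p_2$ are non-negative. By (14), the first marginal of $p_1-f$ and of $p_2-f$ is $\sigma_0$, spread uniformly over the corresponding intervals. Their other marginals vanish. So $Mp_1=Mp_2$, and
$$\|f-p_1\|_1=4,\qquad\|f-p_2\|_2\le C\,2^kV^{-1/2}. \tag{16}$$

*Step 5: an arbitrary correction.* Let $g\ge0$ have the marginals of $p_1$. Then
$$\int s\,(g-f)=\int\varphi\,(g-f)=0,\qquad\int\chi\,(g-f)=1 .$$
Outside the principal boxes, $g-f=g\ge0$. Let $P_+$, $P_-$, $P_0$ be the masses of $g$ on the non-principal boxes where $s>0$, $s<0$, $s=0$. The three identities and (15) give, in turn,
$$P_-\le CkP_+,\qquad P_0\le Ck^2(P_++P_-),\qquad 1\le2^{-k}\|g-f\|_1+Ck^3P_+ .$$
If $\|g-f\|_1\ge2^{k-1}$, the first conclusion follows from (16). Otherwise $P_+\ge ck^{-3}$. The set $\{s>0\}$ has volume at most $Ck^3V/\rho$, and $p_2$ vanishes on it. Hence
$$\|g-p_2\|_2\ge ck^{-9/2}(\rho/V)^{1/2}\ge ck^{-9/2}4^k\,\|f-p_2\|_2 ,$$
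which gives the second conclusion. □

*End of the proof of Theorem 3.1.* A density that is constant on boxes of volume at least $1/B$ is bounded by $B$. For $d=2$, apply Proposition 4.1 with $\rho=k^2$ and the largest $k$ such that $4k^{4k}\le B$. For $d\ge3$, apply Proposition 4.2 with the largest $k$ such that $e^{Ck^2}\le B$. This gives the lower bounds on $\Gamma_d(B)$.

In these examples, the errors $e=f-p_i$ satisfy $\|e\|_\infty\le B\|e\|_q$, and hence $\|e\|_{(1+\eta)q}\le B^\eta\|e\|_q$. For all large $B$ and for $d\ge3$, we therefore have
$$\Gamma'_2(\eta)\ge cB^{-\eta}\frac{\log B}{\log\log B},\qquad \Gamma'_d(\eta)\ge B^{-\eta}e^{c\sqrt{\log B}} .$$
Take $\log B=1/\eta$ in the first inequality, and $\sqrt{\log B}=c/(2\eta)$ in the second. □

### 4.3. Contingency tables

**Corollary 4.3.** *Consider the adjustment of $n\times\dots\times n$ tables to known one-dimensional marginals, with $d$ fixed and $n$ large. The best factor valid simultaneously for all $\ell^q$ errors is of order $\log n/\log\log n$ if $d=2$, and is $\exp(\Theta(\sqrt{\log n}))$ if $d\ge3$.*

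*Proof.* Probability tables are step densities bounded by $n^d$. For the upper bounds, apply Theorem 3.1 and average the correction over the cells.

In Propositions 4.1 and 4.2, the lengths on each axis are proportional to integer powers of the integer $\rho$. The examples therefore fit in a grid with $n\ge2k^{2k}$, respectively $n\ge e^{Ck^2}$. Unused levels receive zero marginal mass, so every correction vanishes on them and the proofs are unchanged. □

## Appendix A

### A.1. Lemma 1

*Let $U$ be a real $d$-way table with at most $L$ levels in each direction. Assume that its marginal sums are non-negative, with total $\mu$ in each direction. Then there is a table $W$ with the same marginal sums, with each $W_Q$ between $0$ and $U_Q$, and such that*
$$\sum_Q|W_Q|\le d^2H(L)\,\mu .$$

*Proof.* Among the tables with the first two properties, let $W$ minimize $\sum|W_Q|$. Let $\mathcal P$ be the polyhedron of tables that have these marginal sums, vanish where $W$ does, and have weakly the sign of $W$ elsewhere. If $\mathcal P$ were unbounded, it would have a recession direction $Z\ne0$, and $W-tZ$ would contradict minimality for small $t>0$. Hence $W$ is a convex combination of the vertices of $\mathcal P$.

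Let $A$ be the matrix that maps a table to its marginal sums. It has at most $dL$ rows, and each column consists of $d$ ones and otherwise zeros. A vertex of $\mathcal P$ is supported on at most $dL$ linearly independent columns. By Cramer's rule, each of its entries is at most $d\mu\Delta$ in absolute value, where $\Delta$ is the largest absolute value of a minor of $A$.

For $d=2$, the matrix $A$ is the incidence matrix of a bipartite graph. All its minors are then $0$ or $\pm1$ [14, Chapter 19], so $\Delta=1$. For $d\ge3$, Hadamard's inequality gives $\Delta\le d^{dL/2}$. In both cases, every vertex has $\ell^1$ norm at most $d^2L\Delta\mu\le d^2H(L)\mu$. □
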